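# Asking the Right Pairs: Agnostic Pairwise Classification from Pairwise Similarities with Near-Optimal Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity matrix on $n$ examples supplies an $s$-dimensional eigen-space, and one wishes to predict all pairwise labels with a rank-$k$ matrix built from that space. We study how many labels must be requested when nothing is assumed about the similarities. For every positive semidefinite target, and in particular every label matrix, we show that $\widetilde O(sk/\epsilon^2)$ adaptively chosen entries suffice to come within a factor $1+\epsilon$ of the best such matrix in squared Frobenius error. The bound does not depend, even logarithmically, on $n$, the coherence, the condition number, or the number and sizes of the classes. We prove a matching lower bound of $\Omega(sk/\epsilon^2)$ for positive semidefinite targets. If either adaptivity or semidefiniteness is removed, $\Omega(s^2)$ entries are necessary.

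## 1 Introduction

In transductive pairwise classification, one must decide which pairs among $n$ examples share a class, given cheap similarities for all pairs and expensive labels for a few. Link prediction, protein family detection and face verification are typical instances. Yang and Jin [1] proposed to express the label matrix in the top $s$-dimensional eigen-space of the similarity matrix. They asked which property of the similarities, and how many labels, make this succeed. Their answer requires an incoherent eigen-space and a few balanced classes. When the eigen-space is imperfect, their error bound can be far above the error that the space permits.

The difficulty is to learn from an imperfect space without paying for all $s^2$ parameters of a matrix on it. A rank-$k$ model has only about $sk$ parameters. However, the informative entries may occupy a $1/s^2$ fraction of the matrix. They may also be hidden among the entries that the model cannot explain, such as those of a long tail of small classes.

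We determine the cost of this problem when the learner chooses the pairs. The main idea is to query pairs in proportion to the squared entries of the projector onto the eigen-space. A positive semidefinite (PSD) matrix cannot hide a large component of that space from such queries.

In summary, no property of the similarities is needed to compete with the best rank-$k$ model that they can express. For PSD targets, (i) $\widetilde O(sk/\epsilon^2)$ queries give relative error $1+\epsilon$, and hence exact recovery when some model is exact; (ii) this is optimal in $s$, $k$ and $\epsilon$ simultaneously, up to logarithms; and (iii) every non-adaptive scheme, including that of [1], needs $\Omega(s^2)$ labels for the same guarantee. Throughout, $\widetilde O$ hides a fixed power of $\log(2s/\epsilon)$ only.

## 2 Related Work

Matrix completion with side information [2, 3] uses randomly located entries. The analysis in [1] takes $m=\widetilde\Omega(\mu_s s)$ examples and $\Omega(m\log^2m/p_{\min}^2)$ labels, where $\mu_s$ is the coherence of the eigen-space and $p_{\min}$ is the smallest class proportion. Yang and Ma [4] recently treated noise and inexact side information with $O(\kappa^2\mu_0^2\mu_s sk^2\log n)$ entries, for a rank-$k$ signal of coherence $\mu_0$ and condition number $\kappa$. These results do not give relative error for an arbitrary target.

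Adaptive completion methods [5, 6] relax incoherence but read whole columns. Active regression [7] gives relative error independently of $n$. It treats the model as a linear function of $s^2$ parameters, and so uses $O(s^2/\epsilon)$ labels.

The closest works are those of Musco and Woodruff [8] and Bakshi, Chepurko and Woodruff [9]. They show that $\widetilde\Theta(nk/\epsilon)$ entries are necessary and sufficient in the case $s=n$. There are two differences from our setting. (i) Their algorithms locate large entries by reading the whole diagonal, as does the length-squared sampler of [10]. We cannot afford this. Passing to a random principal submatrix does not directly help, because rescaling it inflates the diagonal. (ii) Our lower bound shows that their rate becomes false if $n$ is replaced by $s$. We do not improve their bound when $s=n$.

We borrow from [8] the ideas of oversampling by a square-root factor and of planting blocks for lower bounds. We also use length-squared sampling [11], the determinant potential of online row sampling [12], the leave-one-out argument of [13], and a variant of the noisy power method [14]. Convex trace potentials like the one in Appendix C are also used to analyze pivoted Cholesky [15].

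## 3 The Problem and An Adaptive Algorithm

We set up the problem and then describe the algorithm.

### 3.1 Problem Definition

Let $U\in\mathbb R^{n\times s}$ be a known matrix with orthonormal columns, for example the top eigenvectors of a similarity matrix, and let $P=UU^\top$. An unknown PSD matrix $Z\in\mathbb R^{n\times n}$ can be queried one entry at a time. It may be a *label matrix* $\sum_c\mathbf g_c\mathbf g_c^\top$, where the $\mathbf g_c$ indicate the classes of a partition, or a matrix of graded affinities. Only queries are counted.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The norm $\|X\|_{(k)}$ is the Euclidean norm of the $k$ largest singular values. For symmetric $X$, $[X]_k$ is a best symmetric rank-$k$ approximation. All projectors are orthogonal. The letters $c,C$ denote positive absolute constants, sample sizes are rounded up, and $0/0=0$.

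Fix $1\le k\le s$. A *model* is a symmetric matrix $M=PMP$ of rank at most $k$. With $B=PZP$, every model satisfies $\|Z-M\|^2=\|Z-B\|^2+\|B-M\|^2$. The least error is therefore $\mathrm{OPT}=\|Z-[B]_k\|^2$. The goal is to find a model $Z'$ with
$$\|Z-Z'\|^2\le(1+\epsilon)\,\mathrm{OPT}.\tag{1}$$

We use the distributions
$$\pi_x=P_{xx}/s,\qquad \nu(x,y)=P_{xy}^2/s .$$
Both marginals of $\nu$ equal $\pi$, and $\nu(x,y)\le s\pi_x\pi_y$. We assume that all $\pi_x>0$. Deleting the other examples preserves the excess error of every model and cannot increase OPT.

### 3.2 An Adaptive Algorithm

---
**Algorithm 1** Agnostic Pairwise Classification by Adaptive Queries

1. **Input:** $U$, $k$, $\epsilon$, and query access to $Z$
2. Find a rough model $M$ // *Step 1*
3. Repeat $C\log(2s)$ times: $M\leftarrow[\mathrm{Refine}(M,1/32)]_k$ // *Step 2*
4. Put $\epsilon'=c\epsilon$ and $\widehat B=\mathrm{Refine}(M,\epsilon')$, and fit $Z'$ from $M,\widehat B$ // *Step 3*
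5. **Output:** $Z'$
---

**Find a rough model** Put $\phi_x=U^\top e_x/\sqrt{\pi_x}$ and $K_{xy}=Z_{xy}/\sqrt{\pi_x\pi_y}$. Draw a reference list $X_0$ of $Cs\log(2s)$ examples from $\pi$. We maintain a list of pivots, initially empty. When $y$ becomes a pivot, we query $K_{xy}$ for $x\in X_0$ and compute
$$\psi_y\in\arg\min_\psi\sum_{x\in X_0}(K_{xy}-\phi_x^\top\psi)^2 .$$
Let $\Phi$ and $\Psi$ have the columns $\phi_y$ and $\psi_y$ of the pivots. Define
$$\widetilde J=\tfrac12(\Phi^\top\Psi+\Psi^\top\Phi),\qquad \widetilde D_\lambda(x,y)=\lambda^{-1}\big[K_{xy}-\phi_x^\top\Psi(\widetilde J+\lambda I)^{-1}\Psi^\top\phi_y\big].$$

Process $T=\lceil Ck\log(2s)\rceil$ batches, each of $4s\log(100T)$ independent pairs from $\nu$. For each batch, find the largest $\lambda>0$ such that $\widetilde J+\lambda I\succ0$ and some pair of the batch has $|\widetilde D_\lambda|\ge1$. Append both members of that pair to the pivots. If there is no largest such $\lambda$, do nothing.

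Finally, let $A(\Gamma)=\Psi\Gamma+\Gamma^\top\Psi^\top-\Gamma^\top\widetilde J\Gamma$. Maximize $\operatorname{tr}A(\Gamma)$ subject to $\|\Gamma\|^2\le4\sqrt s$, and return $U[A(\Gamma)]_kU^\top$.

**Estimate products** For the current model $M$, write $R=Z-M$ and $\rho=\|R\|$, and let $Q$ project onto the range of $M$. The algorithm does not know $\rho$.

Given matrices $F,F'$ with $n$ rows, draw $x$ and $y$ independently, in proportion to the squared row norms of $F$ and $F'$. Let $\mathrm{Est}_m(F,F')$ be the average of $R_{xy}F^\top e_xe_y^\top F'/\Pr(x,y)$ over $m$ draws. Each term is unbiased, and its second moment gives
$$\mathbb E\|\mathrm{Est}_m(F,F')-F^\top RF'\|^2\le\rho^2\|F\|^2\|F'\|^2/m.\tag{2}$$
When $F'=e_y$, the factor $\rho$ can be replaced by $\|Re_y\|$.

**Sketch the residual** For $\gamma\in(0,1/2]$, put
$$L=\lceil20\log(2s/\gamma)\rceil,\qquad t=\lceil k/\gamma^2\rceil,\qquad N=\lceil\sqrt{st}\rceil .$$
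Sketches are used only when $t<s$. For $v\in\mathbb R_+^n$, let $\mathrm{Poi}(v)$ be the random multiset whose multiplicities are independent Poisson variables with means $v_x$.

(a) Let $f(x,y)=|R_{xy}/P_{xy}|$ on the support of $\nu$. Let $\theta$ be the sum of $f$ over $N$ draws from $\nu$, and put $\alpha=f/(f+\theta)$. Give each example $x$ independent partners $x_1,\dots,x_N\sim\nu(\cdot\mid x)$, and define
$$w_x=\pi_x\Big(1+\sum_{l=1}^N\alpha(x,x_l)\Big).$$

(b) Draw $X\sim\mathrm{Poi}(Nw/\gamma^2)$ and define $h_y=\sum_{x\in X}\gamma^2R_{xy}^2/(Nw_x)$.

(c) Draw $X'\sim\mathrm{Poi}(Nw/t)$, put $\theta'=\sum_{y\in X'}h_y/w_y$, and define
$$q_y=Nw_y\frac{h_y}{h_y+\theta'w_y}+\frac{Q_{yy}}{\gamma^2}.$$

(d) Draw $\mathcal J\sim\mathrm{Poi}(q)$. The sketch $Y$ has one column $\mathrm{Est}_{s/\gamma^2}(P,e_y)/\sqrt{q_y}$ for each $y\in\mathcal J$.

The vectors $w,h,q$ are evaluated only where needed, as explained in Appendix B. If a sketch would exceed $Csk/\gamma^4$ queries, we stop it and return $Y=0$.

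**Refine the model** The call $\mathrm{Refine}(M,\epsilon)$ sets $\gamma^2=c\epsilon/\log^3(2s/\epsilon)$ and builds a projector $W$ with $Q\preceq W\preceq P$. If $t\ge s$, take $W=P$. Otherwise start from $W=Q$ and perform $CL^4$ rounds of the following form.

- Draw a fresh sketch $Y$.
- For each $r\in\{1,2,4,\dots\}$ with $r\le s$, put $Y_0=(P-W)Y$. For $0\le i<L^2$, compute $\mathrm{Est}_m(P-W,Y_i)$ with $m=10L^6sk/\gamma^4$. Obtain $Y_{i+1}$ by *deleting* the $r-1$ leading terms of its singular value decomposition.
- Enlarge the range of $W$ by the leading $\min(t,\operatorname{rank}Y_i)$ left singular vectors of every $Y_i$ computed in the round.

After the last round, compute $\widehat D=\mathrm{Est}_m(P,W)$ with $m=s\operatorname{rank}(W)/\gamma^2$, and return
$$\widehat B=M+\widehat D+\widehat D^\top-\tfrac12W(\widehat D+\widehat D^\top)W.$$

**Fit the final model** Now let $W$ project onto the sum of the ranges of $M$ and $\widehat B$, and let $d$ be its rank. If $d=0$, return zero. Otherwise let $\widetilde D$ be the symmetric part of $\mathrm{Est}_{d^2/\epsilon'}(W,W)$, and put
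$$\Theta=\big(W/d+Q/k+\widetilde D^2/\|\widetilde D\|^2\big)^{1/2},\qquad m=d^2/\epsilon'+dk/\epsilon'^2 .$$
Let $\widetilde B$ be the symmetric part of $M+\Theta^\dagger\,\mathrm{Est}_m(\Theta,\Theta)\,\Theta^\dagger$. Return the nearest PSD matrix $Z'$ to $\widetilde B$ of rank at most $k$.

**Remarks on the Algorithm** The weights $w$ take the place of the diagonal in [8]. They are crude, so parts (b) and (c) screen about $\sqrt{st}$ candidate columns down to about $t$. The surviving columns may be only weakly correlated with the missing directions, and the power iteration amplifies this correlation. Deleting leading terms prevents a few large eigenvalues from absorbing a whole round. Step 1 keeps the number of refinements independent of $\|Z\|^2/\mathrm{OPT}$.

## 4 Theoretical Results

The upper bounds below hold for every $n$, every $U$ and every PSD matrix $Z$. The first concerns the rough model.

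**Theorem 1.** *Step 1 uses $O(sk\log^2(2s))$ queries. With probability at least $0.97$, its output satisfies $\|Z-M\|^2\le(2s)^C\,\mathrm{OPT}$.*

The second says that any model can be improved, although its residual is generally indefinite.

**Theorem 2.** *For every model $M$ and $\epsilon\in(0,1]$, $\mathrm{Refine}(M,\epsilon)$ uses $\widetilde O(sk/\epsilon^2)$ queries. It returns a symmetric matrix $\widehat B=P\widehat BP$ of rank $\widetilde O(k/\epsilon)$ with*
$$\mathbb E\|\widehat B-B\|_{(k)}^2\le\epsilon\|Z-M\|^2.$$

Together they lead to the main result.

**Theorem 3.** *For $\epsilon\in(0,1]$, Algorithm 1 uses $\widetilde O(sk/\epsilon^2)$ queries. It returns a PSD model $Z'$ that satisfies (1) with probability at least $0.9$.*

Consider a label matrix with class sizes $n_1\ge n_2\ge\cdots$. Thresholding $Z'$ at $1/2$ mislabels at most $4(1+\epsilon)\mathrm{OPT}$ ordered pairs, and
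$$\mathrm{OPT}\le2\sum_{c\le k}n_c\|\mathbf g_c-P\mathbf g_c\|^2+\sum_{c>k}n_c^2 .$$
To see this, write $Z=Z_1+Z_2$, where $Z_1$ contains the $k$ largest classes, and use the model $PZ_1P$. The cross term $\langle Z_2,Z_1-PZ_1P\rangle$ is nonpositive, and $\|Z_1-PZ_1P\|^2\le2\|(I-P)Z_1\|^2$.

In the setting of [1] there are exactly $k$ classes. With $\varepsilon_0=\sum_c\|\mathbf g_c-P\mathbf g_c\|^2$, we get $\|Z-Z'\|\le2\sqrt{n_1\varepsilon_0}$ from $\widetilde O(sk)$ chosen labels. The bound of [1] for $m$ random examples is $O(n\varepsilon_0/m+n\sqrt{\varepsilon_0/m})$. Theorem 3 also allows arbitrarily many classes, where comparing examples with one representative per class is no longer affordable.

The last theorem shows that the rate is optimal and that both adaptivity and semidefiniteness are needed.

**Theorem 4.** *Suppose an algorithm makes at most $m$ queries and returns a model satisfying (1) with probability at least $2/3$, for all $n$, all $U$ and all targets in a given class.*

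*(i) For PSD targets, $m=\Omega(sk/\epsilon^2)$ whenever $s\ge400k$ and $\epsilon\le1/6000$.*

*(ii) For label matrices, $m=\Omega(sk/\epsilon)$ whenever $s\ge k/\epsilon$ and $\epsilon\le1/6000$.*

*(iii) Let $k\ge2$ and let $\epsilon>0$ be arbitrary. Then $m=\Omega(s^2)$ for non-adaptive algorithms on label matrices, and for adaptive algorithms on general symmetric matrices.*

**Sketch of Proofs** Complete proofs are in the supplementary material below. For Theorem 1, each batch increases a determinant by a constant factor until the noise level is reached, and this can happen only $O(k\log 2s)$ times. The core of Theorem 2 is Lemma 2: a set of examples with little $q$-mass carries little energy in any low-dimensional part of the eigen-space. Hence the sketch sees many of the missing directions, and each round lowers a spectral potential. Theorem 3 uses semidefiniteness once more, to make the loss from restricting to a subspace quadratic in the error of that subspace. Theorem 4 plants blocks that are hard to locate and whose mass sits on a small fraction of their entries.

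## 5 Conclusions

Fitting a PSD matrix by a rank-$k$ model in a given $s$-dimensional space has query complexity $\widetilde\Theta(sk/\epsilon^2)$, with no assumption relating the matrix to the space. For $0/1$ label matrices, our bounds match up to logarithms in $s$ and $k$ but leave a factor $1/\epsilon$. The results are theoretical, and we have not tried to reduce the large power of the logarithm.

## Supplementary Material

Auxiliary symbols are local to the proof in which they are introduced.

### A Proof of Theorem 1

There are $T$ batches and at most $2T$ pivots, each costing $O(s\log2s)$ queries. This gives the query bound.

Let $\eta=\sqrt{\mathrm{OPT}}$ and $A=U^\top[B]_kU\succeq0$. Here $a\lesssim b$ means $a\le(2s)^Cb$. We have
$$\|\phi_x\|^2=s,\qquad\mathbb E_\pi\phi_x\phi_x^\top=I,\qquad\mathbb E_{\pi\otimes\pi}(K_{xy}-\phi_x^\top A\phi_y)^2=\eta^2.$$
By the matrix Chernoff bound [16], $\sum_{x\in X_0}\phi_x\phi_x^\top\succeq|X_0|I/2$ except with probability $se^{-|X_0|/(8s)}\le0.01$.

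Draw all batches in advance. The pairs that might be queried are the batch pairs and the pairs joining $X_0$ to a batch member. There are at most $(2s)^C$ of them, and the law of each is at most $s$ times $\pi\otimes\pi$. By Markov's inequality, with probability at least $0.99$ all of them satisfy $|K_{xy}-\phi_x^\top A\phi_y|\lesssim\eta$. On these two events, at all times,
$$\|\Psi-A\Phi\|\lesssim\eta,\qquad\|\widetilde J-J\|\lesssim\eta,\qquad\text{where }J=\Phi^\top A\Phi .$$

*The test is accurate.* Put $\Sigma=A^{1/2}\Phi\Phi^\top A^{1/2}$ and
$$A_\lambda=A^{1/2}(\Sigma+\lambda I)^{-1}A^{1/2}=\lambda^{-1}\big[A-A\Phi(J+\lambda I)^{-1}\Phi^\top A\big].$$
Let $D_\lambda(x,y)=\phi_x^\top A_\lambda\phi_y$ and $\lambda^*=\inf\{\lambda>0:\operatorname{tr}A_\lambda\le4\sqrt s\}$. Adding pivots cannot increase $\lambda^*$. For positive $\lambda\ge\lambda^*$, the matrix
$$\Gamma_\lambda=(J+\lambda I)^{-1}\Phi^\top A=\Phi^\top A^{1/2}(\Sigma+\lambda I)^{-1}A^{1/2}$$
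satisfies $\|\Gamma_\lambda\|^2\le\operatorname{tr}A_\lambda\le4\sqrt s$.

Put $c_x=\Gamma_\lambda\phi_x$ and $r_x=\Psi^\top\phi_x-(\widetilde J+\lambda I)c_x$. Then $\|c_x\|\lesssim1$ and $\|r_x\|\lesssim\eta$. Expanding gives
$$\lambda(\widetilde D_\lambda-D_\lambda)(x,y)=K_{xy}-\phi_x^\top A\phi_y-c_x^\top(\widetilde J-J)c_y-c_x^\top r_y-r_x^\top c_y-r_x^\top(\widetilde J+\lambda I)^{-1}r_y .$$
So there is $\lambda_0=(2s)^C\eta$ with the following property. For all positive $\lambda\ge\max(\lambda^*,\lambda_0)$, we have $\widetilde J+\lambda I\succeq\lambda I/2$, and $|\widetilde D_\lambda-D_\lambda|\le1/2$ on every batch pair.

*Each batch finds a large entry.* Suppose $\lambda^*>0$, so that $\operatorname{tr}A_{\lambda^*}=4\sqrt s$. Write $D=D_{\lambda^*}$, $p(x,y)=\phi_x^\top\phi_y$ and $\Omega=\{|D|\ge2\}$. Under $\pi\otimes\pi$ we have $\mathbb E[pD]=4\sqrt s$, $\mathbb Ep^2=s$ and $\mathbb ED^2\le16s$, and $\nu$ has density $p^2/s$. Cauchy–Schwarz gives
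$$4\sqrt s\le2\sqrt s+4\sqrt s\sqrt{s\,\nu(\Omega)},$$
so $\nu(\Omega)\ge1/(4s)$. Each batch is independent of the pivots before it. Thus, with probability at least $0.99$, every batch that starts with $\lambda^*>0$ meets its set $\Omega$. Assume this third event as well.

*The noise level is reached.* Suppose that $\lambda^*>\lambda_0$ before every batch. Let $\Sigma_i$ be the value of $\Sigma$ before batch $i$. That batch selects some $\lambda_i\ge\lambda^*$ and a pair with $|D_{\lambda_i}(x,y)|\ge1/2$. One of $D_{\lambda_i}(x,x)$ and $D_{\lambda_i}(y,y)$ is then at least $1/2$, so
$$\det(\Sigma_{i+1}+\lambda_iI)\ge\tfrac32\det(\Sigma_i+\lambda_iI).$$

We also have $A\preceq4\sqrt s(\Sigma_i+\lambda_iI)$ and $\Sigma_{i+1}\preceq2TsA$. Let $a_l$ and $\mu_{il}$ be the ordered eigenvalues of $A$ and $\Sigma_i$. For $\mu\ge\mu_{il}$, it follows that $\mu+\lambda_i\ge\frac12\big(\mu+a_l/(4\sqrt s)\big)$. Therefore
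$$T\log\tfrac32\le\sum_{l:a_l>0}\sum_i\int_{\mu_{il}}^{\mu_{i+1,l}}\frac{d\mu}{\mu+\lambda_i}\le2k\log(1+8Ts^{3/2}).$$
This is false when the constant in $T$ is large. Hence $\lambda^*\le\lambda_0$ at the end.

*The output is accurate.* For every feasible $\Gamma$, the matrix $A-A(\Gamma)$ is within distance $\lesssim\eta$ of the PSD matrix $E(\Gamma)=(I-\Phi\Gamma)^\top A(I-\Phi\Gamma)$. For every $\lambda>\lambda_0$, the matrix $\Gamma_\lambda$ is feasible and
$$\operatorname{tr}E(\Gamma_\lambda)=\|\lambda(\Sigma+\lambda I)^{-1}A^{1/2}\|^2\le4\sqrt s\,\lambda .$$
The maximizer therefore has $\|E(\Gamma)\|\le\operatorname{tr}E(\Gamma)\lesssim\eta$, so $\|A-A(\Gamma)\|\lesssim\eta$. Since $A$ has rank at most $k$, truncation at most doubles this error. ∎

### B Analysis of the Sketch

If $\rho=0$, Refine returns $M=B$, so assume $\rho>0$. For a set $H$, let $I_H$ be its coordinate projector, and write $v(H)=\sum_{x\in H}v_x$. We use the Poisson identity
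$$\mathbb E\sum_{y\in\mathcal J}F(y,\mathcal J)=\sum_yv_y\,\mathbb EF(y,\mathcal J+\{y\}),\qquad\mathcal J\sim\mathrm{Poi}(v).\tag{3}$$

*Cost.* Exchangeability gives $\mathbb E\,\mathbb E_\nu\alpha\le1/(N+1)$, so $\mathbb E\sum_xw_x\le2$. Applying (3) to $X'$ gives
$$\mathbb E\sum_y\frac{Nw_y}{t}\,\frac{h_y}{h_y+\theta'w_y}\le1,$$
so $\mathbb E|\mathcal J|\le2t$.

One value of $w$ costs $N$ queries. Once $w$ is known on $X$, one value of $h$ costs $|X|$ queries. To draw $\mathrm{Poi}(aw)$, first draw $\mathrm{Poi}(aN\pi)$ and keep each point $x$ with probability $\alpha(x,x_l)$, for a uniformly random $l$. Then add $\mathrm{Poi}(a\pi)$. This takes $aN$ queries on average. To draw $\mathcal J$, thin $\mathrm{Poi}(Nw)$ and add $\mathrm{Poi}(\operatorname{diag}Q/\gamma^2)$.

We have $\mathbb E|X|\le2N/\gamma^2$, and $h$ is needed at no more than $5N$ examples on average. Apply Markov's inequality to each of these counts. With probability at least $0.99$, the total cost is $O((N^2+ts)/\gamma^2)=O(sk/\gamma^4)$ and the sketch is not stopped. We analyze the unstopped sketch and account for this event in Lemma 3.

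**Lemma 1.** *Let $\xi=\sum_l\xi_l$, where the terms are bounded and nonnegative. Assume that they are either finitely many independent variables or the values of a fixed function on a Poisson sample. Put $m(z)=\mathbb E\sum_l\min(\xi_l,z)$. With probability at least $1-e^{1-L/2}$, we have $m(z)\le Lz$ for all $z\ge\xi$.*

*Proof.* The function $m(z)/z$ is continuous, nonincreasing and tends to zero. If it never exceeds $L$, there is nothing to prove. Otherwise choose $z_0>0$ with $m(z_0)=Lz_0$. Since $1-e^{-u}\ge\min(u,1)/2$,
$$\Pr(\xi<z_0)\le e\,\mathbb Ee^{-\xi/z_0}\le\exp\Big(1-\mathbb E\sum_l(1-e^{-\xi_l/z_0})\Big)\le e^{1-L/2}.\qquad∎$$

Define
$$G=(I-Q)Z(I-Q)=(I-Q)R(I-Q),\qquad\beta_j=\gamma\rho\big(\sqrt j+j/\sqrt k\big).$$
Then $G\succeq0$ and $\|G\|\le\rho$.

**Lemma 2.** *With probability at least $0.95$, the following holds simultaneously for all $j\ge1$, all sets $H$ with $q(H)\le j$, and all projectors $\Pi\preceq P$ of rank at most $j$:*
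$$\|G^{1/2}I_H\Pi\|^2\le CL\beta_j .$$

*Proof.* Put $\bar\alpha_x=\sum_y\nu(x,y)\alpha(x,y)$. Let $H_0$ be the set of examples $y$ that violate either of
$$N\bar\alpha_y\le Lw_y,\qquad\sum_x\min\big(R_{xy}^2,\,zNw_x/\gamma^2\big)\le Lz\quad\text{for all }z\ge h_y.\tag{4}$$
Apply Lemma 1 to the partners of $y$, given $\theta$, and to the sample $X$, given $w$. It yields $\Pr(y\in H_0)\le2e^{1-L/2}$.

We also have $\mathbb E\theta\le N\|P\|\rho/s=N\rho/\sqrt s$ and $\mathbb E\theta'=N\rho^2/t$. So with probability at least $0.95$,
$$\pi(H_0)\le\gamma/s,\qquad\theta\le\theta_0:=100N\rho/\sqrt s,\qquad\theta'\le100N\rho^2/t .$$
The rest of the proof is deterministic. The last bound implies
$$200q_y\ge\min(Nw_y,\;th_y/\rho^2).\tag{5}$$

By the definition of $q$, we have $\|QI_H\|^2\le\gamma^2q(H)$. Also $R-G=QR+(I-Q)RQ$. Hence every symmetric $T=I_HTI_H$ with $\|T\|_{\rm op}\le1$ satisfies
$$\langle T,G\rangle\le\langle T,R\rangle+2\gamma\rho\sqrt j.\tag{6}$$

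Split $H$ into $H\cap H_0$, the set
$$H_1=\{y\in H\setminus H_0:\ Nw_y\le\Pi_{yy}+200q_y\},$$
and the remainder $H_2$. By the triangle inequality, it suffices to treat the three parts separately. The first contributes at most $\rho s\,\pi(H_0)\le\gamma\rho$.

*The part $H_1$.* We have $w(H_1)\le201j/N$. Since $G\succeq0$ and $\Pi\preceq P$, inequality (6) gives
$$\|G^{1/2}I_{H_1}\Pi\|^2\le\langle I_{H_1}PI_{H_1},G\rangle\le s\sum_{x\in H_1}\sum_y\nu(x,y)f(x,y)+2\gamma\rho\sqrt j .$$
Now $f\le\theta_0\alpha+f^2/\theta_0$ and $s\,\mathbb E_\nu f^2\le\rho^2$. By (4), the first term on the right is at most
$$\frac{s\theta_0L\,w(H_1)}N+\frac{\rho^2}{\theta_0}\le CL\rho j\frac{\sqrt s}N\le CL\frac{\gamma\rho j}{\sqrt k}.$$

*The part $H_2$.* On this set $\Pi_{yy}<Nw_y$, and (5) gives $h_y\le200\rho^2q_y/t$. Put $z_y=h_y+\rho^2\Pi_{yy}/t$ and $u_{xy}=z_yNw_x/\gamma^2$. By (4),
$$\Lambda:=\sum_{x,y\in H_2}\min(R_{xy}^2,u_{xy})\le L\sum_{y\in H_2}z_y\le201Lj\rho^2/t .$$
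For $x,y\in H_2$ we have $\Pi_{xy}^2\le\Pi_{xx}\Pi_{yy}\le\gamma^2t\,u_{xy}/\rho^2$. Apply Cauchy–Schwarz separately to the pairs with $R_{xy}^2\le u_{xy}$ and to the others:
$$\sum_{x,y\in H_2}|\Pi_{xy}R_{xy}|\le\sqrt{j\Lambda}+\rho\sqrt{\gamma^2t\Lambda/\rho^2}\le C\sqrt L\,\beta_j .$$
Inequality (6) with $T=I_{H_2}\Pi I_{H_2}$ completes the proof. ∎

Now fix a projector $W$ with $Q\preceq W\preceq P$, and let $B_W=(P-W)Z(P-W)$. This matrix is unchanged if $Z$ is replaced by $R$ or $G$, so $\|B_W\|\le\rho$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues. For a sufficiently large constant $C_1$, put $\lambda=C_1L\gamma\rho/\sqrt k$. Call $j$ *heavy* if
$$\sigma_j\ge\lambda\max\big(1,\sqrt{k/j}\big).$$

**Lemma 3.** *Let $j$ be heavy, and let the columns of $V$ be $j$ leading orthonormal eigenvectors of $B_W$. With probability at least $3/4$, we have $\|Y\|\le20\rho$, and $V^\top Y$ is at distance at least $100\gamma\rho$ from every matrix of rank at most $j/4$.*

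*Proof.* Let $Y^*$ have the exact columns $PRe_y/\sqrt{q_y}$, for $y\in\mathcal J$. By (2) and (3), $\mathbb E\|Y^*\|^2\le\rho^2$ and $\mathbb E\|Y-Y^*\|^2\le\gamma^2\rho^2$.

Write $\sigma=\sigma_j$, $\zeta=(\sigma/100)^2$ and $a_y=V^\top Re_y$. Define
$$\Sigma=V^\top Y^*Y^{*\top}V=\sum_{y\in\mathcal J}a_ya_y^\top/q_y,\qquad\ell_y=a_y^\top(\Sigma+\zeta I)^{-1}a_y .$$
By (3) and the Sherman–Morrison formula,
$$j\ge\mathbb E\operatorname{tr}\big(\Sigma(\Sigma+\zeta I)^{-1}\big)=\mathbb E\sum_y\frac{q_y\ell_y}{q_y+\ell_y}\ge\frac12\,\mathbb E\sum_y\min(q_y,\ell_y).$$
So, with probability at least $3/4$, the sketch is not stopped, the conclusion of Lemma 2 holds, and
$$\|Y^*\|\le10\rho,\qquad\|Y-Y^*\|\le10\gamma\rho,\qquad\sum_y\min(q_y,\ell_y)\le20j.$$

Suppose that at least $j/2$ eigenvalues of $\Sigma$ are at most $\zeta$. Let $\Pi_0$ project onto their eigenvectors, and put $\Pi=V\Pi_0V^\top$ and $H=\{y:\ell_y>q_y\}$. Then $q(H)\le20j$. Since $\|\Pi Re_y\|^2\le2\zeta\ell_y$, we also have $\|\Pi RI_{H^c}\|^2\le40\zeta j$.

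Apply $\|a\|^2\le\|b\|^2+2\langle a,a-b\rangle$ with $a=G^{1/2}\Pi$ and $b=G^{1/2}I_H\Pi$. Using $Q\Pi=0$, we obtain
$$\begin{aligned}\frac{j\sigma}2\le\operatorname{tr}(\Pi G)&\le\|G^{1/2}I_H\Pi\|^2+2\operatorname{tr}(\Pi RI_{H^c}\Pi)+2\operatorname{tr}(\Pi RQI_H\Pi)\\&\le CL\beta_j+2j\sqrt{40\zeta}+2\gamma\rho\sqrt{20j}.\end{aligned}$$
Lemma 2 applies here because it is uniform in $H$ and $\Pi$. Since $2\sqrt{40\zeta}<\sigma/4$, it follows that $j\sigma\le CL\beta_j$. But a heavy index has $j\sigma\ge C_1L\beta_j/2$, a contradiction for large $C_1$.

Thus more than $j/2$ singular values of $V^\top Y^*$ exceed $\sigma/100$. Its distance from the matrices of rank at most $j/4$ is therefore at least $\sigma\sqrt j/200\ge C_1\gamma\rho/200$. Subtracting $\|Y-Y^*\|$ proves the lemma. ∎

### C Proof of Theorem 2

*One round finds many directions.* Fix $W$ and a heavy index $j$. Put $\sigma=\sigma_j$, let $V$ be as in Lemma 3, and let $\Lambda=V^\top B_WV\succeq\sigma I$. Consider the largest power of two $r$ with $L^2(r-1)\le j/4$. It satisfies $j/(8L^2)\le r\le s$.

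The estimate at iteration $i$ has the form $B_WY_i+\Xi_i$. By (2), Markov's inequality and a union bound, with probability at least $0.9$ we have, for all $i<L^2$,
$$\|\Xi_i\|\le\frac{\gamma^2\rho}{L^2\sqrt k}\|Y_i\|\le\frac{\gamma\sigma}{L^2}\|Y_i\|.$$
With probability at least $1/2$, both this and the conclusion of Lemma 3 hold. Assume that they do.

We have $V^\top Y_{i+1}=\Lambda V^\top Y_i+V^\top\Xi_i-O_i$, where $\operatorname{rank}O_i\le r-1$. Hence
$$V^\top Y-\sum_{i<L^2}\Lambda^{-i-1}O_i=\Lambda^{-L^2}V^\top Y_{L^2}-\sum_{i<L^2}\Lambda^{-i-1}V^\top\Xi_i .$$
The sum on the left has rank at most $j/4$. If $\|Y_{i+1}\|\le(1-1/L)\sigma\|Y_i\|$ for all $i$, the right side has norm at most $(e^{-L}+\gamma)\|Y_0\|\le40\gamma\rho$. This contradicts Lemma 3. So some $i$ satisfies $\|Y_{i+1}\|>(1-1/L)\sigma\|Y_i\|$.

Let $y_1\ge y_2\ge\cdots$ be the nonzero singular values of this $Y_i$, with left singular vectors $u_l$. Put $\sigma'=(1-2/L)\sigma$. Since $\|Y_{i+1}\|$ is the distance of $B_WY_i+\Xi_i$ from the matrices of rank below $r$,
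$$\sum_{l\ge r}y_l^2\|B_Wu_l\|^2\ge\sigma'^2\sum_ly_l^2 .$$
Summation by parts gives an index $d\ge r$ with
$$\sum_{l=r}^d\|B_Wu_l\|^2\ge d\sigma'^2.\tag{7}$$
The left side is at most $\rho^2$, so $d\le\rho^2/\sigma'^2\le t$. The round therefore adds $u_1,\dots,u_d$, all of which lie in the range of $P-W$.

*A potential decreases.* Define
$$g(z)=z^{L+1}/(z+\lambda^2)^L,\qquad\mathcal E(W)=\operatorname{tr}g(B_W^2).$$
On $[0,\infty)$, the function $g$ is increasing and convex. It satisfies

- $g(z)\le z\le L\lambda^2+e\,g(z)$;
- $g(z)\le2^{-L}z$ for $z\le\lambda^2$;
- $g(az)\ge a^{L+1}g(z)$ for $a\in[0,1]$.

Let $W'$ be the projector after the round, and put $E=P-W'$. Then $B_{W'}^2\preceq EB_W^2E$. Monotonicity of eigenvalues, followed by Jensen's inequality in an eigenbasis of $EB_W^2E$, gives
$$\mathcal E(W')\le\operatorname{tr}\big(E\,g(B_W^2)\big)=\mathcal E(W)-\operatorname{tr}\big((W'-W)g(B_W^2)\big).$$
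In particular, $\mathcal E$ never increases. When (7) holds, Jensen's inequality shows that it falls by at least
$$\sum_{l\le d}g(\|B_Wu_l\|^2)\ge d\,g(\sigma'^2)\ge c\,j\,g(\sigma_j^2)/L^2 .$$

Indices that are not heavy contribute at most $\sum_{j\le k}k\lambda^2/j+2^{-L}\rho^2\le2Lk\lambda^2$ to $\mathcal E(W)$. Put $\mathcal E_0=4Lk\lambda^2$. If $\mathcal E(W)\ge\mathcal E_0$, the heavy indices contribute at least half of it. Since $\sum_{j\le s}1/j\le L$, some heavy $j$ then has $j\,g(\sigma_j^2)\ge\mathcal E(W)/(2L)$. In all cases, therefore,
$$\mathbb E[\mathcal E(W')\mid W]\le\mathcal E(W)-cL^{-3}\big(\mathcal E(W)-\mathcal E_0\big).$$

Initially $\mathcal E\le\rho^2$. After $CL^4$ rounds we have $\mathbb E\,\mathcal E(W)\le\mathcal E_0+\gamma^2\rho^2$, and hence
$$\mathbb E\|B_W\|_{(k)}^2\le kL\lambda^2+e\,\mathbb E\,\mathcal E(W)\le CL^3\gamma^2\rho^2 .$$
The bound on $B_W$ also holds when $t\ge s$, since then $B_W=0$.

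*The output.* If $\widehat D$ were exactly $PRW$, then $\widehat B$ would equal $B-B_W$. Thus
$$\|\widehat B-B\|_{(k)}\le\|B_W\|_{(k)}+3\|\widehat D-PRW\|.$$
By (2), the mean square of the right side is at most $CL^3\gamma^2\rho^2$. This is at most $\epsilon\rho^2$ by the choice of $\gamma$.

Finally, $\operatorname{rank}\widehat B\le2\operatorname{rank}W=O(L^7t)$. There are $L^{O(1)}$ sketches and further estimates, each using $L^{O(1)}sk/\gamma^4$ queries. ∎

### D Proof of Theorem 3

*Step 2.* Let $M'=[\widehat B]_k$. Expanding $\|M'-\widehat B\|^2\le\|[B]_k-\widehat B\|^2$ gives
$$\begin{aligned}\|M'-B\|^2-\|[B]_k-B\|^2&\le2\langle\widehat B-B,\,M'-[B]_k\rangle\\&\le2\sqrt2\,\|\widehat B-B\|_{(k)}\big(\|M'-B\|+\|[B]_k-B\|\big).\end{aligned}$$
Hence $\|Z-M'\|^2\le2\,\mathrm{OPT}+16\|\widehat B-B\|_{(k)}^2$. By Theorem 2, each repetition satisfies
$$\mathbb E\big[\|Z-M'\|^2\mid M\big]\le2\,\mathrm{OPT}+\tfrac12\|Z-M\|^2.$$
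Given that Step 1 succeeds, the expected squared error after Step 2 is at most $5\,\mathrm{OPT}$.

*Step 3.* Let $M$ be the resulting model, and use the notation of the final fit. Put $D=WRW$, $B^\circ=WZW=M+D$ and $E=\widetilde B-B^\circ$. Note that $\|\Theta\|^2\le3$. By Theorems 1 and 2, inequality (2) and Markov's inequality, with probability at least $0.9$,
$$\rho^2\le C\,\mathrm{OPT},\quad\|\widehat B-B\|_{(k)}^2\le C\epsilon'\rho^2,\quad\|\widetilde D-D\|^2\le C\epsilon'\rho^2,\quad\|\Theta E\Theta\|^2\le C\rho^2/m .$$

We first bound the loss from restricting to $W$. Since $(I-W)\widehat B=0$, we have $\|(I-W)[B]_k\|\le\|B-\widehat B\|_{(k)}$. Semidefiniteness gives $B^\circ\succeq W[B]_kW\succeq0$, so
$$\|[B^\circ]_k\|^2\ge\|W[B]_kW\|^2\ge\|[B]_k\|^2-2\|(I-W)[B]_k\|^2 .$$
Consequently,
$$\|Z-[B^\circ]_k\|^2=\|Z\|^2-\|[B^\circ]_k\|^2\le\mathrm{OPT}+C\epsilon'\rho^2.\tag{8}$$
This settles the case $d=0$.

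For $d>0$ we also bound the estimation error. We have $E=WEW$, $W\preceq d\Theta^2$, $Q\preceq k\Theta^2$ and $\widetilde D^2\preceq\|\widetilde D\|^2\Theta^2$. The choice of $m$ therefore gives
$$\|E\|\le C\sqrt{\epsilon'}\rho,\qquad\|QE\|\le C\epsilon'\rho,\qquad\|\widetilde DE\|\le C\epsilon'\rho^2/\sqrt k .$$

Write $Z'=\widetilde B\Pi'$ and $[B^\circ]_k=B^\circ\Pi$, with projectors of rank at most $k$. The difference $\Delta=\Pi'-\Pi$ satisfies $\|\Delta\|_{\rm op}\le1$ and $\|\Delta\|\le\sqrt{2k}$, and
$$Z'-[B^\circ]_k=E\Pi'+M\Delta+D\Delta .$$
The left side has norm at most $2\|\widetilde B-[B^\circ]_k\|\le2(\rho+\|E\|)$. Hence $\|M\Delta\|\le C\rho$.

Since $Z'$ is at least as close to $\widetilde B$ as $[B^\circ]_k$ is,
$$\begin{aligned}\|Z-Z'\|^2-\|Z-[B^\circ]_k\|^2&\le2\langle E,\,Z'-[B^\circ]_k\rangle\\&\le2\big(\|E\|^2+\|QE\|\|M\Delta\|+\sqrt{2k}\|\widetilde DE\|+\|E\|\|D-\widetilde D\|\big)\\&\le C\epsilon'\rho^2 .\end{aligned}$$
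Together with (8), this proves (1) for $\epsilon'=c\epsilon$. Since $d\le s$ and $d=\widetilde O(k/\epsilon)$, the final fit uses $\widetilde O(sk/\epsilon^2)$ queries. ∎

### E Proof of Theorem 4

In every instance, the examples form $s$ groups of a common size $b$. The columns of $U$ are the normalized group indicators. Let $J_a$ denote the $a\times a$ all-ones matrix.

**Part (i).** Put $\xi=60\epsilon\le1/100$. Define $\Delta>0$, $a$, $\delta$ and $\kappa$ by
$$k\Delta(\Delta+2)=\xi s,\qquad a=\lceil\Delta\rceil+1,\qquad\delta=\frac{\Delta}{a-1},\qquad\kappa=\frac{ka^2\delta^2}s .$$
Then $\delta\le1$, $a\le\Delta+2$, $ka\le s/100$ and $\kappa\le4k\Delta^2/s<1$. We let an integer $p$ tend to infinity with these parameters fixed.

*A sparse PSD block.* Let $E$ be a symmetric $0/1$ matrix indexed by $[a]\times[p]$. Its $a$ diagonal blocks vanish, and its entries above them are independent Bernoulli$(\kappa)$ variables. Its mean is $\bar E=\kappa(J_a-I)\otimes J_p$.

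A symmetric matrix of order $ap$ with i.i.d. bounded centered entries of variance at most $\kappa$ has spectral norm at most $(2+o(1))\sqrt{\kappa ap}$, with probability tending to one [17]. Deleting the diagonal blocks at most doubles this norm. So we may fix $E$ such that $\|E-\bar E\|_{\rm op}\le5\sqrt{\kappa ap}$ and every off-diagonal block has density $\kappa+o(1)$. Put $\tau=5\delta\sqrt{ap/\kappa}$ and
$$\Gamma=I_a\otimes J_p+(\delta/\kappa)E+\tau I .$$
This is the sum of $((1-\delta)I+\delta J_a)\otimes J_p$ and $(\delta/\kappa)(E-\bar E)+\tau I$, both of which are PSD.

*The instance.* Let $b=p^2$. Split each group, independently and uniformly at random, into $p$ labeled types of $p$ examples. Choose uniformly random disjoint $a$-tuples of groups $\mathcal C_1,\dots,\mathcal C_k$. Start from $I_s\otimes J_b+\tau I$. For each $l$, replace the principal submatrix on $\mathcal C_l$ by the entries of $\Gamma$, indexing each example by its group's position in the tuple and its type.

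The resulting matrix $Z$ is PSD, and the replacements do not change its diagonal. For large $p$,
$$\mathrm{OPT}/b^2\le\|Z\|^2/b^2\le s+ka^2\delta^2/\kappa+ka\tau^2/p+o(1)\le28s .$$

Let $v_l\in\mathbb R^s$ be the normalized indicator of $\mathcal C_l$. Up to $o(1)$, the matrix $U^\top ZU/b$ has eigenvectors $v_1,\dots,v_k$ with eigenvalue $1+\Delta$, and all its other eigenvalues lie in $[0,1]$. If $\Pi$ projects onto the range of $U^\top Z'U$, then
$$\frac{\|Z-Z'\|^2-\mathrm{OPT}}{b^2}\ge\frac{\xi s}k\sum_l\big(1-\|\Pi v_l\|^2\big)-o(1).$$
Since $\xi/2>28\epsilon$, success forces $\sum_l\|\Pi v_l\|^2>k/2$. Hence $\mathbb E\|\Pi v_l\|^2\ge1/3$ for some $l$.

*The block is hard to find.* Fix this $l$. Condition on the algorithm's coins, the other tuples and the types within them. Run the algorithm with the $l$-th replacement undone. Its queries and its projector $\Pi'$ are now fixed, while $\mathcal C_l$ is uniform among the $s'\ge s/2$ remaining groups. On those groups $\mathbb Ev_lv_l^\top\preceq I/s'+aJ_{s'}/s'^2$, so
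$$\mathbb E\|\Pi'v_l\|^2\le(k+a)/s'\le1/25.$$

Restoring the replacement changes a fixed entry within a group with probability at most $1/p$. It changes a fixed entry between two groups with probability at most
$$2\kappa(a/s')^2\le32k\Delta^2(\Delta+2)^2/s^3=32\xi^2/(sk).$$
The two runs agree unless a queried entry changes. For large $p$ we conclude that $1/3\le1/25+32m\xi^2/(sk)$, which proves (i).

**Part (ii).** Keep $\Delta$ and $a$, but take $\Gamma=J_{ap}$ and $\tau=0$. Then $Z$ is a label matrix, in which each tuple is one class and each remaining group is one class. Since $s\ge k/\epsilon$, we have $\Delta\ge1$. It follows that $a^2-1\ge\xi s/k$ and $a^2\le3\xi s/k$.

The vectors $v_l$ now have eigenvalue $a$, and $\|Z\|^2\le2sb^2$, so the argument of part (i) applies. A fixed entry changes with probability at most $(a/s')^2\le12\xi/(sk)$. This gives $m=\Omega(sk/\epsilon)$.

**Part (iii).** Choose two groups at random, and make every example outside them a singleton class. The two groups form either one class or two. In both cases $\mathrm{OPT}\le sb$, while the two label matrices are at distance $\sqrt2\,b$. For large $b$, no output satisfies (1) for both. Non-adaptive queries distinguish them with probability at most $m/\binom s2$, so $m\ge\frac13\binom s2$.

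For symmetric targets, compare the zero matrix with the matrix that equals one between two random groups and zero elsewhere. Both have $\mathrm{OPT}=0$, so they require different outputs. The queries made on the zero matrix meet the hidden pair of groups with probability at most $m/\binom s2$, and the same bound follows. ∎

## References

[1] T. Yang and R. Jin. Extracting certainty from uncertainty: Transductive pairwise classification from pairwise similarities. NIPS, 2014.

[2] M. Xu, R. Jin and Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. NIPS, 2013.

[3] K.-Y. Chiang, C.-J. Hsieh and I. S. Dhillon. Matrix completion with noisy side information. NIPS, 2015.

[4] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

[5] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NIPS, 2013.

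[6] A. Bhargava, R. Ganti and R. Nowak. Active positive semidefinite matrix completion: Algorithms, theory and applications. AISTATS, 2017.

[7] X. Chen and E. Price. Active regression via linear-sample sparsification. COLT, 2019.

[8] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS, 2017.

[9] A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. FOCS, 2020.

[10] R. Bhattacharjee, E. N. Epperly, C. Musco and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.

[11] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. Journal of the ACM, 2004.

[12] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX, 2016.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

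[14] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NIPS, 2014.

[15] Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[17] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. Combinatorica, 1981.
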